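# Accuracy and limits of motif theories for the self-organization of networks with plastic synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced theories of spike timing-dependent plasticity (STDP) describe a recurrent network by the strengths of a few small wiring motifs. Because small motifs are driven by larger ones, these theories need a closure assumption, whose error has been unknown. We determine how accurate such a theory can be.

We study the slow, averaged weight equation for additive STDP among identical linearly responding neurons, or linear Poisson neurons, with subcritical weights of order $1/N$. We keep paths of every length and the hard bounds on the weights, and we allow any network size and wiring. We prove that series–parallel motifs with at most $k$ synapses predict the mean weight, and any fixed series–parallel motif, at time $t$ with error at most $Ce^{\lambda t}k^{-\beta}$, for every $\beta<1$.

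For Hebbian rules that are sensitive to common input, every theory built on $k$-synapse statistics has worst-case error at least $c/k$, so the exponent is optimal. For these rules the series–parallel motifs form an exactly closed family. The tree motifs, which include all two-synapse motifs, do not. If isolated synapses are also bistable, the prediction horizon is of order $\log k$. Two networks can then share all $k$-synapse statistics, yet after a time of that order almost every synapse is silenced in one and saturated in the other.

This failure disappears when the weight bounds are absorbing and the initial weights are independent with bounded densities. The expected error then decays as a power of $\min(k,N)$, uniformly for all time.

## Author Summary

Cortical wiring is often summarized by the abundance of small connection patterns, called motifs. Synapses change with neural activity, so it is natural to ask whether the motifs present today determine those present later. We answer this question for a standard model of slow synaptic plasticity. One family of motifs contains all the information needed to predict its own future. Over a fixed period, the best possible error falls roughly in inverse proportion to the size of the motifs measured. Over long periods, two circuits with the same small motifs can develop in opposite directions. This requires finely arranged initial weights: if the weights are randomly scattered, and synapses stay at their limits once they reach them, motifs also predict the eventual statistics of a large circuit.

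## Introduction

Some small connection patterns occur in cortex more often than chance predicts [1, 2]. These motifs shape spike train covariances [3–5], which in turn drive STDP [6]. A network's motifs therefore help to determine their own evolution.

Ocker, Litwin-Kumar and Doiron [7] turned this observation into a closed system of nine equations for the mean weight and the two-synapse motifs. They made three approximations. They kept only the shortest paths in the covariance. They replaced larger motifs by products of smaller ones, following [5]. They also ignored the weight bounds, which confines their theory to transients. The approach has since been applied to assemblies [8] and proposed as a general way to link structure and plasticity [9]. Ravid Tannenbaum and Burak [10] expanded the weight drift over paths of all lengths, and showed in simulations that longer paths can change the resulting structure.

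Recent mean-field theories of plastic networks describe a typical neuron, or a distribution over neurons and edges, as the network grows [11–13]. The closest rigorous work is that of Harchaoui and colleagues [14], who obtain graphon limits for matrix dynamics with bounded entries. These descriptions are infinite-dimensional. They do not say what a finite list of motifs can predict. To our knowledge, neither an error bound nor an impossibility theorem has been proved for motif closures of STDP.

Here we prove both, without the three approximations of [7]. We identify a family of motifs that closes exactly and find the optimal exponent with which its truncations converge. We then determine how long a prediction can last, both in the worst case and for random initial weights. The main difficulty comes from the weight bounds. They make each weight a nonsmooth function of its whole input history, and that history depends in the same way on all the other weights.

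## Results

We first specify the weight dynamics and the motif variables. We then show what motifs can predict, before turning to what they cannot. All proofs are in Methods.

### Slow weight dynamics with all paths and hard bounds

A *network* $G$ consists of $N$ neurons, a binary adjacency matrix $A$ with zero diagonal, and weights $0\le W_{ij}\le A_{ij}$. The entry $W_{ij}$ is the strength of the synapse $j\to i$, in units of a maximal weight of order $1/N$. The matrix $A$ is fixed, and

$$
\frac{dW_{ij}}{dt}=A_{ij}F_{ij}(W), \tag{1}
$$

except that the velocity is set to zero when it points out of $[0,1]$ at a bound. We write $G_t$ for the network at time $t$.

The drift is obtained by averaging the STDP window $L$ against the linear response covariance [4, 6, 7, 10]. With $\bar W=W/N$ and time rescaled, it is

$$
F_{ij}(W)=S\,r_ir_j+N\sum_{a+b\ge1}f_{ab}\Big[\bar W^{a}\operatorname{diag}(r)\,(\bar W^{T})^{b}\Big]_{ij},
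\qquad r=(I-g\bar W)^{-1}\mathbf 1 . \tag{2}
$$

The first term comes from chance coincidences under a balanced window, whose integral is proportional to $S/N$. The coefficient

$$
f_{ab}=\int L(s)\,\big(K^{*a}*C^0*(K^-)^{*b}\big)(s)\,ds
$$

measures the effect of a neuron that reaches $i$ through $a$ synapses and $j$ through $b$ synapses. Here $K$ is the interaction kernel, $K^-$ is its time reversal, and $C^0$ is the baseline autocovariance. As in [7], we write

$$
S_F=f_{10},\qquad S_B=f_{01},\qquad S_C=f_{11}
$$

for the forward, backward and common input terms. We call the rule *Hebbian* if $S_F>0$, and *sensitive to common input* if $S_C\ne0$.

The case $g=0$ describes identical neurons at a fixed operating point, as assumed in the motif theory of [7]. The case $g>0$ includes linear Poisson neurons with equal external drive [10]. We assume throughout that the coupling is *subcritical*: $0\le g<1$ and $|f_{ab}|\le C\vartheta^{a+b}$ for some $\vartheta<1$. The latter bound holds if $L$ and $K$ are square integrable, the baseline spectrum is bounded, and $\sup_\omega|K(\omega)|<1$.

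### Motif strengths, order and width

A *motif* $H$ is a finite directed multigraph without self-loops, with each edge $e$ labeled by a matrix $M^e\in\{W,A\}$. Its *order* $|H|$ is its number of edges. Its *strength* is

$$
q^H(G)=\frac1{N^{|V(H)|}}\sum_{\phi:V(H)\to\{1,\dots,N\}}\ \prod_{e:\,u\to v}M^e_{\phi(v)\phi(u)} .
$$

One $W$-edge gives the mean weight $p$, and one $A$-edge gives the connection probability $p_0$. A motif without edges gives the constant $1$. A *rooted* motif has two distinguished vertices. Fixing their images at $i$ and $j$, and averaging over the other vertices, defines $q^H_{ij}(G)$.

The *width* of a motif is the treewidth of its underlying undirected graph. For a rooted motif we first join the two roots by an edge.

- Motifs of width at most one are *tree motifs*. Every variable of [7], including the mixed and reciprocal ones, is a function of tree motif strengths.
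- Motifs of width at most two are *series–parallel*. They include all three-neuron motifs and all cycles, but not four mutually connected neurons.

Expanding $r$ in powers of $g$ writes Eq. (2) as

$$
F_{ij}=\sum_H c_H\,q^H_{ij},\qquad B:=\sum_H(1+|H|)^2|c_H|<\infty, \tag{3}
$$

where the sum runs over rooted series–parallel motifs. Indeed, each term consists of at most one path between the roots, together with attached paths that represent the rates. Subcriticality makes $B$ finite and independent of $N$.

### Series–parallel motifs predict plasticity

Our main result uses only the form (3). It therefore also covers rules in which potentiation and depression are multiplied by polynomials in $W_{ij}$.

**Theorem 1.** *Let the drift have the form (3), and let $0<\beta<1$. There is a constant $C$, depending only on $\beta$, such that the following holds for every $t\ge0$ and every integer $k\ge1$.*

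*(a) There is a linear combination $P_{ij}$ of rooted series–parallel motif strengths of order at most $k$ such that, for every network $G$ and all $i,j$,*

$$
|W_{ij}(t)-P_{ij}(G)|\le Ce^{CBt}k^{-\beta}.
$$

*(b) For every motif $H$ there is a linear combination $Q^H_{k,t}$ of strengths of motifs of order at most $k$ and width at most $\max(2,\operatorname{width}H)$ such that, for every network $G$,*

$$
|q^H(G_t)-Q^H_{k,t}(G)|\le C|H|^2e^{CBt}k^{-\beta}. \tag{4}
$$

*The coefficients of these combinations do not depend on the network or on its size.*

The forecast is linear in the initial motif strengths. It needs no randomness in the wiring, and it remains valid when synapses reach their bounds and later leave them.

Theorem 1 also gives autonomous reduced theories. Let $\mathbf m(G)$ be the finite vector of series–parallel motif strengths of order at most $k$. A *realizable closure* assigns to each attainable vector $\mathbf m$ some network $R(\mathbf m)$ with those strengths. For a time step $\tau>0$, it defines the closed dynamics

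$$
\mathbf m_{n+1}=\mathbf m\big(R(\mathbf m_n)_\tau\big),\qquad \mathbf m_0=\mathbf m(G).
$$

**Corollary 1.** *For every realizable closure and every series–parallel $H$ of order at most $k$,*

$$
|\mathbf m_n^H-q^H(G_{n\tau})|\le 2nC|H|^2e^{CBn\tau}k^{-\beta}.
$$

Thus, at a fixed time step, every realizable way of filling in the missing motifs gives a convergent hierarchy.

### Width two is the least that closes

Call a family of motifs *closed* if any two networks that agree on it initially agree on it at all later times.

**Proposition 1.** *For every $w\ge2$, the motifs of width at most $w$ form a closed family. If $S_C\neq0$, the tree motifs do not. There are arbitrarily large pairs of networks, with no synapse at a bound, that agree on every tree motif and whose values of $dp/dt$ differ by a nonzero amount independent of $N$.*

Adding longer chains or larger stars to the variables of [7] therefore cannot give a hierarchy that converges for all networks. Motifs with closed paths are needed. Once the series–parallel motifs are known, the abundance of four-neuron cliques gives no further information about the future of any three-neuron motif.

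### Weight bounds set the optimal accuracy

For lower bounds we allow a theory more information than the motif strengths. Take any graph with at most $k$ edges, and assign its vertices to independent, uniformly chosen neurons. Record the connections and weights, in both directions, along its edges. Two networks are *indistinguishable at order $k$* if they have the same size and this record has the same law in both, for every such graph.

Such networks have the same weight histogram and agree on all motifs of order at most $k$, of any width. Define

$$
e_k(T)=\sup\big\{|p(G_t)-p(G'_t)|:\ t\le T,\ G\text{ and }G'\text{ indistinguishable at order }k\big\}.
$$

A theory based on these statistics makes the same forecast for $G$ and $G'$. Its worst-case error is therefore at least $e_k(T)/2$, however it is constructed.

**Theorem 2.** *Suppose that $S_F>0$ and $S_C\ne0$ in Eq. (2). For every $T>0$ there is $c>0$ such that $e_k(T)\ge c/k$ for all $k\ge1$. Together with Theorem 1, this gives*

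$$
e_k(T)=k^{-1+o(1)}\qquad(k\to\infty).
$$

The slow convergence is caused by the weight bounds. In the transient regime considered in [7], convergence is exponential, although closure at a finite order is generally still not exact.

**Proposition 2.** *Consider the drift (2).*

*(a) For each $T>0$ there are $C,c>0$ with the following property. If $G$ and $G'$ agree on series–parallel motifs of order at most $k$, and no synapse of either is at a bound during $[0,T]$, then $|p(G_t)-p(G'_t)|\le Ce^{-ck}$ on $[0,T]$.*

*(b) If $S_C+f_{20}\ne0$, then for every $k$ there are networks, indistinguishable at order $k$, whose mean weights separate before any synapse reaches a bound.*

For the truncated covariance of [7], $f_{20}=0$, so the condition in (b) is just $S_C\neq0$.

### Networks with the same motifs can have opposite fates

An isolated synapse in a large network has drift $S+S_FW_{ij}$. It is bistable when $-S_F<S<0$, that is, when a balanced Hebbian rule leans slightly toward depression. For such rules, the theory of [7] has thresholds in motif space that separate potentiation from depression. No threshold in finitely many motif variables can be correct for all networks.

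**Theorem 3.** *Suppose that $-S_F<S<0$ and $S_C\ne0$ in Eq. (2), and let $0<\delta<1/2$. There are $c,C>0$ such that, for every $k\ge1$, there are networks $G,G'$ that are indistinguishable at order $k$, have $p_0\ge c$, and satisfy the following. At all times*

$$
t\ge \frac{2}{S_F}\log k+C,
$$

*at least a fraction $1-\delta$ of the synapses of $G_t$ have weight $1$, and at least a fraction $1-\delta$ of the synapses of $G'_t$ have weight $0$.*

Theorem 1 gives $e_k(c'\log k)\to0$ for small $c'>0$. Theorem 3 keeps $e_k(C'\log k)$ away from zero for large $C'$. For these rules the worst-case prediction horizon is therefore of order $\log k$. Equivalently, the required motif order grows exponentially with the duration of learning.

### Random initial weights restore prediction for all time

The networks in Theorem 3 start with many weights very close to a threshold. Scattering the initial weights removes this obstruction, provided saturated synapses remain saturated.

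Say that the bounds are *absorbing* if, at every synapse of every network, $F_{ij}\le0$ when $W_{ij}=0$ and $F_{ij}\ge0$ when $W_{ij}=1$. For $g=0$ and $S_B\le0$, a sufficient condition is

$$
\kappa\le -S\le S_F-|S_B|-\kappa,\qquad \kappa=\sum_{a+b\ge2}|f_{ab}| . \tag{5}
$$

The coefficients $S_F$ and $S_B$ are of first order in the coupling strength, while $\kappa$ is of second order. At weak coupling, Eq. (5) therefore allows an interval of values of $S$ whenever $S_F>|S_B|$, as assumed in [7].

**Theorem 4.** *Suppose that $S_F>0$ in Eq. (2) and that the bounds are absorbing. Fix any adjacency matrix, and let the initial weights of its synapses be independent, with densities at most $\rho$, where $\rho\ge1$. There are constants $C,c,\lambda>0$, depending only on the drift, such that every synapse satisfies*

$$
\mathbb P\big(0<W_{ij}(t)<1\big)\le\rho\Big(e^{-S_Ft}+\frac{Ce^{\lambda t}}N\Big). \tag{6}
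$$

*Moreover, let $n=\min(k,N)$. There is a time $t_*$, proportional to $\log n$, such that the forecasts of Theorem 1 with $\beta=1/2$ satisfy, for every motif $H$,*

$$
\mathbb E\sup_{t\ge0}\big|q^H(G_t)-Q^H_{k,\min(t,t_*)}(G)\big|\le C\rho|H|^2n^{-c}. \tag{7}
$$

Eq. (6) proves, for this regime, the splitting of weights familiar from single neurons and pairs [15, 16], with arbitrary recurrent wiring and all indirect paths. Eq. (7) shows that the initial motifs predict those of the nearly binary network that results. Any rule satisfying Eq. (5) with $S_C\ne0$ falls under both Theorems 3 and 4. The difference between the two outcomes lies entirely in the initial conditions.

## Discussion

We have shown that motif theories of slow STDP can be made convergent for every wiring diagram, including after the weights saturate. For Hebbian rules sensitive to common input, we have also identified the least motif width that closes and the best possible exponent of convergence.

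### Closure in plastic networks

Our results do not conflict with the agreement between theory and simulation in [7], which was obtained for nearly unstructured random networks. They show that such agreement depends on properties of the ensemble that the two-synapse variables do not record.

The role of width two is natural in view of the known link between treewidth and Weisfeiler–Leman refinement of neuron pairs [17], which suggests the qualitative closure in Proposition 1. Theorem 1 adds a rate that is uniform in network size.

Its proof borrows the telescoping of multilevel Monte Carlo [18]. Quantum versions of that method reach cost close to $1/\varepsilon$ for nested expectations of fixed depth [19, 20]. The use of random estimates whose probabilities are polynomials is inspired by the polynomial method for quantum algorithms [21]. Here we must approximate an entire input history while losing only a constant factor, so that the feedback can be controlled in continuous time. Our lower bounds use the classical duality between polynomial approximation and moment matching, as in [22], and realize the matched moments as exactly matched networks.

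### Scope of the theory

All statements concern the averaged equation (1). We do not derive it from a spiking model, and we omit the diffusion of weights at finite learning rates. For integrate-and-fire neurons whose operating points move with their inputs, Theorem 1 applies if the drift has an expansion of the form (3). We have not verified that condition. The normalization is suited to dense networks.

The lower bounds are worst-case statements, and the networks that realize them grow quickly with $k$. We have not determined the factor $k^{o(1)}$ in Theorem 2, and we do not claim that the exponent in Theorem 4 is optimal. Finally, the forecasts use exact motif strengths. Their coefficients may be large, so the amount of data needed to apply them is a separate question.

## Methods

Constants $C$ and $c$ may change from line to line.

### Weight bounds

For a continuous path $X$ with $X(0)\in[0,1]$, let $\Gamma[X]$ be its reflection in $[0,1]$. This is the unique continuous path in $[0,1]$ of the form $X+U^0-U^1$, where $U^0,U^1$ start at zero, are nondecreasing, and increase only when the path is at $0$ and $1$, respectively [23]. The precise meaning of Eq. (1) is

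$$
W_{ij}(t)=\Gamma\Big[W_{ij}(0)+\int_0^{\,\cdot}A_{ij}F_{ij}(W(s))\,ds\Big](t). \tag{8}
$$

While one reflected path lies above another, the boundary terms can only reduce their difference. Applying this from the last time the paths met, or from time zero, gives

$$
\sup_{s\le t}|\Gamma[X](s)-\Gamma[X'](s)|\le2\sup_{s\le t}|X(s)-X'(s)|. \tag{9}
$$

By Eq. (3), $F$ is bounded by $B$ and is $B$-Lipschitz in the maximum norm. Picard iteration then gives a unique solution of Eq. (8) for all time. The solution is Lipschitz in time, uniformly over networks.

### Motif polynomials and estimators

We consider bounded functions of $\xi=(G,i,j)$, where $G$ ranges over networks of all sizes and $i=j$ is allowed. For real $d\ge0$, let $\mathcal P_d$ be the span of the functions $q^H_{ij}(G)$ with $H$ rooted, series–parallel and of order at most $d$. This space is finite-dimensional and contains the constants.

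Gluing two graphs along an edge gives a graph whose treewidth is the larger of their treewidths. Deleting edges cannot increase treewidth. This has two consequences.

- **Products.** Gluing at the roots gives $\mathcal P_d\,\mathcal P_{d'}\subset\mathcal P_{d+d'}$.
- **Substitution.** Let $P\in\mathcal P_d$ with $d\ge1$. Replacing $W$ by $P$ on every $W$-edge of $H$ gives a linear combination of motifs of order at most $|H|d$ and width at most $\max(2,\operatorname{width}H)$. This holds for both rooted and unrooted $H$.

Fix $\beta\in(0,1)$. For a bounded function $Y$ of $\xi$ and an integer $D\ge1$, define

$$
\delta_d(Y)=\min_{P\in\mathcal P_d}\sup_\xi|Y-P|,\qquad
\|Y\|_D=\max\Big\{\sup_\xi|Y|,\ \max_{d=1,\dots,D}d^\beta\delta_d(Y)\Big\}.
$$

This is a norm, and it is at most $D^\beta\sup|Y|$. Our aim is to bound $\|W(t)\|_D$ independently of $D$, where $W(t)$ denotes the function $\xi\mapsto W_{ij}(t)$.

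An *estimator of order $d$* is a random element of a fixed finite set whose probabilities, as functions of $\xi$, belong to $\mathcal P_d$. A fixed function of independent estimators of orders $d_1,\dots,d_n$ is an estimator of order $\sum d_l$. The mean of a real estimator of order $d$ belongs to $\mathcal P_d$.

The *$\nu$-error* of an estimator $\widehat Y$ of $Y$ is $\sup_\xi(\mathbb E|\widehat Y-Y|^\nu)^{1/\nu}$, for $\nu\ge1$. This randomness is only a device for constructing polynomials.

**Lemma 1.** *If $P\in\mathcal P_d$ and $|P|\le a$, then for every real $n>0$ there is an estimator of $P$ of order $nd$ with $\nu$-error at most $C_\nu a/n$.*

*Proof.* We may take $a=1$. Fix an integer $s$ with $2s>\nu+1$. If $n<s$, use the constant estimator $0$. Otherwise put $m=\lfloor n/s\rfloor$ and let

$$
J(\theta)\propto\left(\frac{\sin(m\theta/2)}{\sin(\theta/2)}\right)^{2s}
$$

be the Jackson probability density on $[-\pi,\pi]$. It is an even trigonometric polynomial of degree at most $n$. It satisfies $J(\theta)\le Cm\min(1,|m\theta|^{-2s})$, and hence $\int|\theta|^\nu J\le Cm^{-\nu}$.

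Write $P=\cos\alpha$, draw $\theta$ from $J$, and output $\cos(\alpha+\theta)$ rounded to a multiple of $1/m$. The error is at most $|\theta|+1/m$, which gives the stated bound.

The probability of any output has the form $\int \mathbf 1_E(\cos x)J(x-\alpha)\,dx$. This is an even trigonometric polynomial in $\alpha$ of degree at most $n$. It is therefore a polynomial in $P$ of degree at most $n$, and lies in $\mathcal P_{nd}$. ∎

**Lemma 2.** *For every real $d\in(0,D]$, a bounded function $Y$ has an estimator of order $d$ with $\nu$-error at most $C_{\beta,\nu}\|Y\|_D\,d^{-\beta}$.*

*Proof.* Put $a=\|Y\|_D$. If $d<1$, use $0$. Otherwise let $\ell=\lfloor\log_2d\rfloor$. For $0\le l\le\ell$, choose $P_l\in\mathcal P_{2^l}$ with $|Y-P_l|\le a2^{-l\beta}$. Set $P_{-1}=0$. The increments $\Delta_l=P_l-P_{l-1}$ belong to $\mathcal P_{2^l}$ and satisfy $|\Delta_l|\le3a2^{-l\beta}$.

Fix $\sigma\in(\beta,1)$. Estimate the increments independently by Lemma 1, with

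$$
n_l=(1-2^{\sigma-1})\,(d/2^l)^\sigma,
$$

and add the results. The total order is $\sum_l2^ln_l\le d^\sigma2^{\ell(1-\sigma)}\le d$. The $\nu$-error is at most

$$
a2^{-\ell\beta}+Ca\,d^{-\sigma}\sum_{l\le\ell}2^{l(\sigma-\beta)}\le Ca\,d^{-\beta}.\qquad∎
$$

The next lemma extends this estimate from a number to a whole history, with no logarithmic loss.

**Lemma 3.** *Let $\Psi(s)$, $0\le s\le t$, be functions of $\xi$ that are continuous in $s$ in the supremum norm. Suppose $\|\Psi(s)\|_D\le b(s)$, with $b$ positive and continuous. Put $X(s)=\int_0^s\Psi$. For every real $d\in(0,D]$ there is an estimator $\widehat X$ of order $d$, with values in continuous paths starting at $0$, such that for all $\xi$,*

$$
\mathbb E\sup_{s\le t}|\widehat X(s)-X(s)|\le C_\beta\,d^{-\beta}\int_0^tb .
$$

*Proof.* Let $U=\int_0^tb$, and choose $\ell\ge0$ with $2^\ell\ge d$. For each $l\le\ell$, divide $[0,t]$ into $2^l$ consecutive intervals $I$ with $\int_Ib=U2^{-l}$. These partitions are nested. By the triangle inequality, $Y_I=\int_I\Psi$ satisfies $\|Y_I\|_D\le U2^{-l}$.

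Choose $\eta>0$ and $\nu\ge1$, depending only on $\beta$, so that

$$
\zeta:=1-\beta(1+\eta)-1/\nu>0 .
$$

Estimate all the $Y_I$ independently by Lemma 2. At level $l$, use order

$$
d_l=(1-2^{-\eta})\,d\,2^{-l(1+\eta)}
$$

for each interval. The total order is $\sum_l2^ld_l\le d$. Bounding a maximum by an $\ell^\nu$ norm gives

$$
\mathbb E\max_{I\text{ at level }l}|\widehat Y_I-Y_I|
\le 2^{l/\nu}\,CU2^{-l}d_l^{-\beta}\le CUd^{-\beta}2^{-l\zeta}. \tag{10}
$$

If $s$ is a grid point at level $\ell$, then $[0,s]$ is a union of nonoverlapping intervals, at most one from each level. Define $\widehat X(s)$ as the sum of their estimates. Summing Eq. (10) over $l$ bounds the expected maximal error on the grid by $CUd^{-\beta}$.

Interpolate linearly between grid points. The variation of $X$ on a grid interval is at most $U2^{-\ell}\le Ud^{-\beta}$, which completes the proof. ∎

### Convergence of the motif hierarchy

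**Proof of Theorem 1.** We may assume $B>0$. Fix $D$ and put $M(t)=1+\|W(t)\|_D$. This function is finite and continuous. All constants below depend only on $\beta$.

*From weights to drift.* Let $H$ be a rooted series–parallel motif with $n\ge1$ edges. We claim that

$$
\big\|q^H_{ij}(G_s)\big\|_D\le4n^2M(s). \tag{11}
$$

The function takes values in $[0,1]$, so for $d<n$ we have $d^\beta\delta_d\le n$.

For $n\le d\le D$, put $d'=\lfloor d/n\rfloor\ge d/(2n)$. Choose $P\in\mathcal P_{d'}$ within $\varepsilon=M(s)(d')^{-\beta}$ of $W(s)$. The function $(P+\varepsilon)/(1+2\varepsilon)$ also lies in $\mathcal P_{d'}$. It takes values in $[0,1]$ and is within $2\varepsilon$ of $W(s)$. Substituting it for $W(s)$ in $H$ gives an element of $\mathcal P_d$. Since all factors lie in $[0,1]$, the error is at most

$$
2n\varepsilon\le4n^2M(s)d^{-\beta}.
$$

This proves Eq. (11).

Multiplication by $A_{ij}$ adds one edge between the roots. Summing Eq. (11) over the expansion (3), we find that $\Psi(s)=A_{ij}F_{ij}(W(s))$ satisfies

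$$
\|\Psi(s)\|_D\le4BM(s).
$$

*From drift to weights.* Let $1\le d\le D$. Lemma 3 gives an estimator $\widehat X$ of order $d/2$ for the integral of $\Psi$. Lemma 1 gives an independent estimator $\widehat w$ of order $d/2$ for $W_{ij}(0)\in\mathcal P_1$, with mean error at most $C/d$. We clip $\widehat w$ to $[0,1]$, which does not increase its error.

The mean $\mathbb E\,\Gamma[\widehat w+\widehat X](t)$ belongs to $\mathcal P_d$. By Eqs. (8) and (9), it differs from $W_{ij}(t)$ by at most

$$
Cd^{-\beta}\Big(1+B\int_0^tM(s)\,ds\Big).
$$

Multiplying by $d^\beta$ and maximizing over $d\le D$ gives

$$
M(t)\le C+CB\int_0^tM(s)\,ds .
$$

Gronwall's inequality yields $M(t)\le Ce^{CBt}$, independently of $D$. Taking $D=k$ proves (a). The substitution used for Eq. (11), applied to an unrooted motif of any width, proves (b). ∎

**Proof of Corollary 1.** Put $G^0=G$ and $G^{l+1}=R(\mathbf m_l)_\tau$, so that $\mathbf m(G^l)=\mathbf m_l$. The networks $G^l$ and $R(\mathbf m_l)$ have the same forecasts in Eq. (4). Evolving both for time $(n-l)\tau$ gives

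$$
\big|q^H\big(G^l_{(n-l)\tau}\big)-q^H\big(G^{l+1}_{(n-l-1)\tau}\big)\big|\le2C|H|^2e^{CBn\tau}k^{-\beta}.
$$

Sum over $0\le l<n$. ∎

**Proof of Proposition 1.** Closure for $w\ge2$ follows by letting $k\to\infty$ in Eq. (4).

For trees, take six neurons $\mathsf a_l,\mathsf b_l,\mathsf c_l$, with $l=1,2$. Both networks contain the synapses $\mathsf a_l\to\mathsf b_l$, of weight $y$, and $\mathsf b_l\to\mathsf c_l$, of weight $v$. Add synapses of weight $u$ from $\mathsf a_l$ to $\mathsf c_l$ in $G$, and from $\mathsf a_l$ to $\mathsf c_{3-l}$ in $G'$.

Thus $G$ consists of two triangles and $G'$ is a hexagon. Both are double covers of the same weighted triangle. A map from a connected tree motif into that triangle has exactly two lifts to either cover, so all tree motif strengths agree.

The rates also agree. In Eq. (2), the drifts differ only by two terms present in $G$. These are $S_Cuy/6$ on each synapse of weight $v$, and $f_{20}vy/6$ on each synapse of weight $u$. The values of $dp/dt$ therefore differ by

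$$
y(S_Cu+f_{20}v)/108,
$$

which is nonzero for suitable $u,v,y\in(0,1)$. Replacing every neuron by the same number of copies preserves the motif strengths and the dynamics. ∎

### Networks with matched statistics

For a continuous function $\varphi$ on a compact interval, let $E_k(\varphi)$ be its uniform distance from the polynomials of degree at most $k$. We use four classical facts [24].

1. The error of a best approximation attains $\pm E_k(\varphi)$, with alternating signs, at $k+2$ points.
2. On $[-1,1]$, $E_k(|x|)\ge c/k$.
3. If $\varphi'$ is Lipschitz, then $E_k(\varphi)=O(k^{-2})$.
4. A polynomial $P$ of degree at most $k$ satisfies $|P'(h)|\le k\max_{[0,1]}|P|/\sqrt{h(1-h)}$ for $0<h<1$.

**Lemma 4.** *Let $\varphi$ be continuous on a compact interval $I\subset[0,1]$, and let $0<a<2E_k(\varphi)$. There are two lists of rational numbers in $I$, of equal length, whose power sums agree up to degree $k$ and over which the averages of $\varphi$ differ by more than $a$.*

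*Proof.* Take alternation points $x_0<\dots<x_{k+1}$. The divided-difference coefficients

$$
c_l=\prod_{l'\ne l}(x_l-x_{l'})^{-1}
$$

alternate in sign and annihilate polynomials of degree at most $k$. Their positive and negative parts have equal mass. After normalization, they give two probability measures with the same first $k$ moments, and the integrals of $\varphi$ against these measures differ by $2E_k(\varphi)$.

Move the $x_l$ to nearby rational points of $I$ and recompute the $c_l$. The moments still agree, the masses are rational, and the gap still exceeds $a$. Clearing denominators gives the lists. ∎

We now turn a list $h_1,\dots,h_n$ into a network. The neurons form finitely many populations with fixed rational proportions. One population consists of *targets*, which have no outgoing synapses. Certain other populations are called *sources*. Except for projections from sources to targets, each projection between populations is either absent or all-to-all with one initial weight. There are no synapses within a population.

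Let $Q$ be a common denominator of the $h_x$. Label the targets by $x\in\{1,\dots,n\}$. Label the neurons of each source population by $\omega\in\{1,\dots,Q\}^n$. Choose $N$ so that every label occurs equally often within its population. Connect a source $\omega$ to a target $x$, with initial weight $u(0)$, exactly when

$$
\omega_x\le Qh_x .
$$

A target with label $x$ then receives input from a fraction $h_x$ of each source population.

**Lemma 5.** *Two lists of equal length whose power sums agree up to degree $k$ give networks that are indistinguishable at order $k$, when the same $Q$, $N$ and remaining parameters are used.*

*Proof.* Fix a graph with at most $k$ edges, and assign its vertices to random neurons. Condition on the population of each vertex and on the labels of the target vertices.

The record along the edges is now determined by at most $k$ indicators $\mathbf 1\{\omega_x\le Qh_x\}$. Indicators with the same source vertex and the same target label coincide. The distinct indicators are independent, with means $h_x$. Hence the probability of any record is a polynomial of degree at most $k$ in $h_1,\dots,h_n$.

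Averaging over the target labels makes this polynomial symmetric. It is therefore a function of the first $k$ power sums. ∎

For Theorems 2 and 3 we use three populations: sources, relays and targets, in proportions $m_1,m_2,m_3$. Sources project all-to-all to relays, with weight $y$. Relays project all-to-all to targets, with weight $v$.

Consider a target that receives weight $u$ from a fraction $h$ of the sources. The source rate is $1$, the relay rate is $r_2=1+gm_1y$, and the target's rate is $r_3=1+g(m_1hu+m_2vr_2)$. Listing the paths in Eq. (2) gives the exact drifts

$$
F_y=Sr_2+S_Fy,\qquad
F_u=Sr_3+S_Fu+f_{20}m_2vy,\qquad
F_v=Sr_2+\chi h+\gamma v, \tag{12}
$$

where

$$
\chi=m_1u\,(Sgr_2+S_Cy),\qquad
\gamma=S_Fr_2+Sgm_2r_2^2+f_{21}m_1m_2y^2 .
$$

By uniqueness, $y(t)$ does not depend on the list, and a target's weights $u(t,h)$ and $v(t,h)$ depend only on its own $h$. The mean weight is

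$$
p(G_t)=m_1m_2\,y(t)+\frac{m_3}{n}\sum_{x=1}^n\big[m_1h_xu(t,h_x)+m_2v(t,h_x)\big]. \tag{13}
$$

Since $S_F>0$ in both theorems, we may take $m_1,m_2$ small enough that $\gamma\ge S_F/2$ for all $y\in[0,1]$.

### The lower bound on accuracy

**Proof of Theorem 2.** We make the summand in Eq. (13) a function of $h$ with a corner.

The affine function $Sgr_2+S_Cy$ of $y$ is not identically zero, since $S_C\ne0$. Choose $y(0),u(0)\in(0,1)$ with $\chi(0)\neq0$. Because $\gamma>0$, at $h=1/2$ either $F_v>0$ at $v=1$ or $F_v<0$ at $v=0$. Let $v_b$ be a bound at which the drift points strictly outward.

Take $t_0\le T$ small, $h$ near $1/2$, and $v(0)$ near $v_b$. On $[0,t_0]$, the weights $y$ and $u$ then stay in $(0,1)$, and $F_v$ keeps its sign and stays away from zero.

Let $\tilde u,\tilde v$ solve the equations with drifts (12) and no bounds. They are smooth, and

$$
\partial_h\tilde v(t,h)=\chi(0)\,t+O(t^2)
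$$

uniformly in these initial data. After decreasing $t_0$, this derivative is nonzero for $0<t\le t_0$.

Fix $v(0)\ne v_b$ so close to $v_b$ that, for $h=1/2$, the bound is reached at a time $t_1\in(0,t_0)$. By the implicit function theorem, the hitting time $\tau(h)$ is smooth near $1/2$, with $\tau'(1/2)\ne0$. Put

$$
\varphi(h)=m_1hu(t_1,h)+m_2v(t_1,h).
$$

On the side of $1/2$ where $\tau(h)\ge t_1$, we have $u=\tilde u$ and $v=\tilde v$ at time $t_1$.

On the other side, $v(t_1,h)=v_b$. There $u(t_1,h)$ is obtained by composing two smooth flows at time $\tau(h)$, so it is smooth up to $h=1/2$. Since $v-\tilde v=O(t_1-\tau)$ on $[\tau,t_1]$, we also have

$$
u(t_1,h)-\tilde u(t_1,h)=O\big((t_1-\tau)^2\big)=O\big((h-\tfrac12)^2\big).
$$

Thus $\varphi$ is continuous and smooth on each side of $1/2$. Its derivative has a jump of size $m_2|\partial_h\tilde v(t_1,1/2)|>0$. On a small interval centered at $1/2$, it is a nonzero multiple of $|h-1/2|$ plus a function with Lipschitz derivative.

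Facts 2 and 3 give $E_k(\varphi)\ge c/k$ for large $k$. Lemmas 4 and 5, with Eq. (13), give $e_k(T)\ge cm_3/k$. Since $e_k(T)$ is nonincreasing in $k$, decreasing $c$ covers the remaining values of $k$. ∎

### Opposite fates

**Proof of Theorem 3.** Start with $y=u=1$. As $m_1,m_2\to0$, both $F_y$ and $F_u$ tend uniformly to $S+S_F>0$. For small proportions, these weights therefore stay at $1$, and $r_2$, $\chi$ and $\gamma$ are constant in time. Moreover, $\chi\neq0$ for all but at most one positive value of $m_1$.

Fix small rational proportions such that $\chi\ne0$, $m_2\le m_3$, $m_1\le\delta m_2/4$, and

$$
v(0):=-\frac{Sr_2+\chi/2}{\gamma}\in(0,1).
$$

The last condition holds for small proportions because this ratio tends to $-S/S_F$. These choices do not depend on $k$, and $p_0\ge m_2m_3$. Synapses leaving sources make up at most a fraction $2m_1/m_2\le\delta/2$ of all synapses.

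Eq. (12) gives

$$
v(t,h)=v(0)+\frac{\chi\,(h-1/2)}{\gamma}\,(e^{\gamma t}-1)
$$

until a bound is reached, after which $v$ stays there. Put $\eta=\delta/(100k)$. Every target with $|h-1/2|\ge\eta$ has its relay synapses at a bound by time

$$
\frac1\gamma\log\Big(1+\frac{\gamma}{|\chi|\eta}\Big)\le\frac2{S_F}\log k+C .
$$

The sign of $\chi(h-1/2)$ determines which bound is reached.

It remains to find matched lists that lie mostly on opposite sides of $1/2$. On $[0,1]$, let $\varphi(h)$ be $(h-1/2)/(2\eta)$ clipped to $[-1,1]$. Its best approximation $P$ satisfies $|P|\le2$, so fact 4 gives $|P'|\le5k$ on $[1/4,3/4]$. Comparing the points $1/2\pm2\eta$ yields

$$
2-2E_k(\varphi)\le20k\eta=\delta/5 .
$$

By Lemma 4, there are matched lists over which the averages of $\varphi$ differ by more than $2-\delta/4$. One average exceeds $1-\delta/4$, and the other is below $-1+\delta/4$.

By Markov's inequality, at least a fraction $1-\delta/2$ of the first list has $h\ge1/2+\eta$. At least the same fraction of the second has $h\le1/2-\eta$. Lemma 5 gives indistinguishable networks. In them, fractions at least $(1-\delta/2)^2\ge1-\delta$ of all synapses reach opposite bounds. ∎

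### Transient dynamics

**Proof of Proposition 2(a).** By subcriticality, there is $R>1$ such that $F$ is holomorphic, bounded and Lipschitz on complex matrices of maximum norm less than $R$, uniformly in $N$. Fix $R'\in(1,R)$. For $|z|\le R'$, consider the equation without bounds

$$
\dot V_{ij}=zA_{ij}F_{ij}(V),\qquad V(0)=zW(0).
$$

Picard iteration gives a solution that is holomorphic in $(t,z)$ and bounded by $R$ for complex $|t|\le t_0$. Here $t_0>0$ does not depend on the network.

Each factor of $A$ or $W(0)$ carries one power of $z$. Hence the coefficient of $z^n$ in each Picard iterate belongs to $\mathcal P_n$. The same holds for the limit, since $\mathcal P_n$ is finite-dimensional.

The difference between the means of $V$ for $G$ and $G'$ therefore vanishes to order $k+1$ at $z=0$. By the Schwarz lemma, at $z=1$ it is at most $2R(R')^{-k}$ throughout $|t|\le t_0$.

Neither network meets a bound on $[0,T]$. Restarting the complex solution at each real time extends $p(G_t)-p(G'_t)$ holomorphically to the $t_0$-neighborhood of $[0,T]$, where it is bounded by $2R$. Hadamard's three-circles inequality, applied along a fixed finite chain of discs, gives the bound $Ce^{-ck}$ on $[0,T]$. ∎

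**Proof of Proposition 2(b).** Use the construction of Lemma 5 with targets and three source populations, each of proportion $m=1/4$. Connect the source populations in a directed ring, all-to-all between successive populations, with weight $y$.

The sources evolve independently of the targets. They keep a common weight $y(t)$ and a common rate $r=(1-gmy)^{-1}$. By Eq. (2), the input weights of a target obey

$$
\dot u=Sr+(S_Fr+h\psi)u,\qquad
\psi=3Sgmr^2+r\sum_{a\ge1,\ a+b\ge2}f_{ab}(my)^{a+b-1}.
$$

If $Sg\ne0$, then $\psi\ne0$ for small $y$. If $Sg=0$, then $\psi=(S_C+f_{20})my+O(y^2)$. In either case we can choose $y(0),u(0)\in(0,1)$ so that the initial value $\psi_0$ of $\psi$ is nonzero.

The $k$th time derivative of $hu(t,h)$ at $t=0$ is a polynomial in $h$ of degree $k+1$, with leading coefficient $\psi_0^ku(0)$. Lemma 4 with $\varphi(h)=h^{k+1}$ gives lists whose power sums agree up to degree $k$ and differ at degree $k+1$. The $k$th derivatives of the two mean weights then differ at $t=0$. Hence the mean weights differ for all sufficiently small $t>0$. ∎

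### Random initial weights

**Proof of Theorem 4.** Absorption and the Lipschitz bound give $-B(1-W_{ij})\le F_{ij}\le BW_{ij}$. By Gronwall's inequality, a weight that reaches a bound stays there.

*One synapse has little influence on the rest of the network.* Fix a synapse $j\to i$. Compare two solutions $W,W'$ whose initial data differ only there, with values $x>x'$. Let $\Delta(t)$ be their largest difference over entries other than $(i,j)$ and $(j,i)$.

In a rooted motif, an edge with a non-root endpoint lands on the pair $\{i,j\}$ in at most a fraction $2/N$ of the vertex assignments. At any entry outside this pair, the two drifts therefore differ by at most $B(\Delta+2/N)$. Eq. (9) and Gronwall's inequality give

$$
\Delta(t)+2/N\le2e^{2Bt}/N. \tag{14}
$$

*The difference at the chosen synapse grows.* Write

$$
F_{ij}=S_Fr_jW_{ij}+S_Br_iW_{ji}+Z_{ij},
$$

and likewise for $F_{ji}$. No motif in the expansions of $r_i,r_j,Z_{ij},Z_{ji}$ has an edge between its roots. By the same counting and Eq. (14), each of these quantities differs between the two solutions by $O(e^{2Bt}/N)$. Also $1\le r_i,r_j\le(1-g)^{-1}$.

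Put

$$
d_1=W_{ij}-W'_{ij},\qquad d_2=\operatorname{sgn}(S_B)\,(W_{ji}-W'_{ji}),
$$

with $\operatorname{sgn}(0)=1$. Apart from boundary terms,

$$
\begin{aligned}
\dot d_1&=S_Fr_jd_1+|S_B|r_id_2+O(e^{2Bt}/N),\\
\dot d_2&=A_{ji}\big(S_Fr_id_2+|S_B|r_jd_1\big)+O(e^{2Bt}/N).
\end{aligned}
$$

All the displayed coefficients are nonnegative, and boundary terms can only reduce $|d_1|$ and $|d_2|$. The negative parts $d_1^-,d_2^-$ start at zero and satisfy, for almost every $t$,

$$
\frac{d}{dt}(d_1^-+d_2^-)\le C(d_1^-+d_2^-)+Ce^{2Bt}/N .
$$

Hence $d_1^-+d_2^-\le Ce^{\lambda t}/N$ for some $\lambda>2B$.

Suppose that $W_{ij}(t)$ and $W'_{ij}(t)$ both lie in $(0,1)$. Then neither weight has touched a bound. So $\dot d_1(s)\ge S_Fd_1(s)-Ce^{\lambda s}/N$ on $[0,t]$. Integrating, and using $d_1(t)\le1$, gives

$$
x-x'\le e^{-S_Ft}+Ce^{\lambda t}/N .
$$

With all other initial weights fixed, this bounds the diameter of the set of initial values for which the synapse is unsaturated at time $t$. Independence and the density bound now give Eq. (6).

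*Prediction for all time.* Only synapses that are unsaturated at time $t_*$ can change afterward. Each edge of $H$ samples a uniformly random ordered pair of neurons. Therefore

$$
\mathbb E\sup_{t\ge t_*}|q^H(G_t)-q^H(G_{t_*})|\le|H|\rho\big(e^{-S_Ft_*}+Ce^{\lambda t_*}/N\big).
$$

Enlarge $\lambda$ so that it also exceeds the growth rate in Eq. (4) for $\beta=1/2$. The left side of Eq. (7) is then at most

$$
C\rho|H|^2\big(e^{\lambda t_*}n^{-1/2}+e^{-S_Ft_*}\big).
$$

Taking $t_*=(\log n)/(4\lambda)$ proves Eq. (7), with $c=\min\{1/4,\ S_F/(4\lambda)\}$. ∎
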